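# The Price of an Opponent's Private Information in Unknown Games

Claude

*Autonomous unpublished manuscript*

## Abstract

For repeated unknown games with a Gaussian prior, Li et al. (2024) bound the regret of optimistic learners by $\tilde O(\sqrt{\gamma_TT})$, where $\gamma_T$ is the maximum information gain. Their proof needs an opponent who knows nothing about the payoffs beyond what the learner has seen. We determine what is possible without this condition. If the opponent's private observations have information gain $\kappa_T\gtrsim\log T$, the optimal Bayesian regret, in the worst case over games, is $\Theta(\sqrt{\gamma_T\kappa_TT})$ until it becomes linear. In particular, an opponent who starts from the same prior and sees only his own noisy payoffs can force regret $\Omega(\gamma_T\sqrt T)$ on every algorithm. Against an opponent who knows the payoffs, the optimal rate is $\tilde\Theta(\gamma_T\sqrt T)$ in games where both players have polynomially many actions.

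## 1 Introduction

In an unknown game, a learner repeatedly chooses one of $K$ actions, then sees the opponent's action and a noisy payoff. Sessa et al. (2019) obtained regret $O(\sqrt{T\log K}+\gamma_T\sqrt T)$ for payoffs of bounded RKHS norm. Li et al. (2024) draw the payoffs from a Gaussian prior and reduce the second term to $\sqrt{\gamma_TT\log(KT)}$. They attribute the saving of $\sqrt{\gamma_T}$ to the Bayesian model.

Their confidence bounds use one further condition: given the learner's history, the opponent's next action is independent of the payoff function. This can fail as soon as the opponent observes his own payoffs. We ask how much of the saving survives, for any algorithm. Our contributions are as follows.

- ***A product law.*** The optimal regret is of order $\sqrt{\gamma_T\kappa_TT}$, with bounds that match up to absolute constants. When both players have the same kind of feedback, the whole saving is lost, and regret can be linear with $\gamma_T\le\sqrt T$.
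- ***Small games are also hard.*** An opponent who knows the payoffs forces $\Omega(\gamma\sqrt T/\log\gamma)$ in a game with $\gamma_T\le\gamma$ and at most $\gamma^3$ actions per player. Factors polylogarithmic in the size of the game therefore cannot restore the square-root rate.
- ***Optimal confidence widths.*** UCB-Hedge attains both rates, the second up to logarithms, once its intervals are widened according to the opponent's information.

| Opponent | Games | Upper bound | Lower bound |
|---|---|---|---|
| No private observations | all | $\tilde O(\sqrt{\gamma T})$ (Li et al.) | – |
| Private information gain $\kappa$ | all | $O(\sqrt{\gamma\kappa T})$ | $\Omega(\sqrt{\gamma\kappa T})$ |
| Same feedback as the learner | all | $O(\gamma\sqrt T)$ | $\Omega(\gamma\sqrt T)$ |
| Same feedback as the learner | polynomial size | $O(\gamma\sqrt T)$ | $\tilde\Omega(\gamma^{2/3}\sqrt T)$ |
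| Knows the payoffs | polynomial size | $\tilde O(\gamma\sqrt T)$ | $\tilde\Omega(\gamma\sqrt T)$ |

*Table 1. Worst-case Bayesian regret when $\gamma_T\le\gamma$. The last four rows are proved here, in the parameter ranges of Section 3.*

### 1.1 Related works

**Kernel and linear bandits.** For losses of bounded RKHS norm, Zhang et al. (2026) and Iwazaki (2026) obtain $\tilde O(\sqrt{\gamma_TT})$ against an adversary. Ma and Scarlett (2026) prove a general $\tilde\Omega(\sqrt{\gamma_TT})$ lower bound. A Gaussian process sample can have large RKHS norm, so these results leave our question open. The classical $\Omega(d\sqrt T)$ bound in dimension $d$ (Rusmevichientong and Tsitsiklis, 2010) uses a continuum of actions, whereas our learner has polynomially many.

**Adaptive designs.** Lattimore (2023) and Hu and Simchi-Levi (2026) show that adaptive designs can force wide confidence intervals. Those are lower bounds for estimation. The closest regret bound is due to Jin (2026), who studies linear contextual bandits whose menus depend on the parameter and the history. With polynomially many actions, the worst-case rate there is $\tilde\Theta(d^{3/4}\sqrt T)$. Jin hides a good action by correlating its feature with the learner's estimation error, and our first construction uses the same idea. Our opponent, however, has no access to the parameter and must learn in public, and our benchmark is one fixed action.

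**Misspecification and information asymmetry.** Nearly orthogonal features amplify a model error by about $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Our second construction lets an opponent produce this effect under an exactly correct prior. Our upper bounds use the enlarged intervals of Lattimore et al. (2020) and Bogunovic and Krause (2021), and a Rényi change of measure of the kind in Esposito et al. (2021). Elder (2016) studies the related role of a common prior in adaptive data analysis.

Section 2 gives the model, Section 3 states the results, and Section 4 outlines the analysis. The appendices contain the full proofs.

## 2 Repeated bandit game with private observations

**Protocol.** Alice and Bob have finite action sets $\mathcal A$ and $\mathcal B$. Write $K=|\mathcal A|\ge2$ and $\mathcal X=\mathcal A\times\mathcal B$. Alice's mean payoff is
$$f(x)=m(x)+\langle\phi(x),\theta\rangle,\qquad\theta\sim N(0,I),\qquad\|\phi(x)\|\le1,$$
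where $m$ and $\phi$ are known. Every Gaussian prior on $\mathcal X$ with variances at most one has this form.

There are $T\ge2$ rounds. In round $t$ the players move simultaneously, and $X_t=(A_t,B_t)$ becomes public. Alice observes $Y_t=f(X_t)+\xi_t$, with independent $\xi_t\sim N(0,1)$. Her history is $H_t=(X_s,Y_s)_{s<t}$.

**Opponents.** A *$\tau$-opponent* privately observes $Z_t=f(X_t)+\zeta_t$, with independent $\zeta_t\sim N(0,1/\tau)$. He chooses $B_t$ using $H_t$, $Z_1,\dots,Z_{t-1}$ and an independent random seed.

- A $0$-opponent receives no $Z_t$. This is the case covered by the proof of Li et al.
- The case $\tau=1$ includes zero-sum games in which both players have the same kind of feedback.
- The case $\tau=N$ describes $N$ such opponents who pool their observations.

An *informed* opponent may also use $\theta$, so he can simulate any $\tau$-opponent.

**Information gains.** Put $\gamma_T=\Gamma_T(1)$ and $\kappa_T=\Gamma_T(\tau)$, where
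$$\Gamma_T(s)=\max_{x_1,\dots,x_T}\tfrac12\log\det\Big(I+s\sum_t\phi(x_t)\phi(x_t)^\top\Big).$$

**Reward and performance metric.** To combine a Gaussian prior with bounded rewards, we score play by $\bar f=\operatorname{clip}_{[-1,1]}f$. The Bayesian regret is
$$\mathfrak R_T=\mathbb E\max_{a\in\mathcal A}\sum_{t=1}^T\big[\bar f(a,B_t)-\bar f(A_t,B_t)\big].$$
Both lower bounds also hold without clipping, by the same proofs. They hold even if Alice knows Bob's strategy.

## 3 Optimism and its limits

### 3.1 Widening the confidence bounds

Let $\phi_t=\phi(X_t)$, $V_t=\sum_{s<t}\phi_s\phi_s^\top$ and $\Lambda_t=I+V_t$. Define
$$\mu_t(x)=m(x)+\phi(x)^\top\Lambda_t^{-1}\sum_{s<t}\phi_s\big(Y_s-m(X_s)\big),\qquad\sigma_t^2(x)=\phi(x)^\top\Lambda_t^{-1}\phi(x).$$
Against a $0$-opponent these are the posterior mean and variance. In general they are not, since Bob's actions carry information about $\theta$.

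The algorithm UCB-Hedge($\beta$) of Sessa et al. and Li et al. forms the imagined rewards
$$\tilde R_t(a)=\operatorname{clip}_{[-1,1]}\big(\mu_t(a,B_t)+\sqrt\beta\,\sigma_t(a,B_t)\big).$$
It draws $A_t$ from $p_t(a)\propto\exp(\eta\sum_{s<t}\tilde R_s(a))$, with $\eta=\sqrt{2\log K/T}$.

**Theorem 3.1 (Upper bounds).**

(a) Let $\beta=4\kappa+6\log(KT)$. Against every $\tau$-opponent with $\kappa_T\le\kappa$, UCB-Hedge($\beta$) satisfies
$$\mathfrak R_T\le\sqrt{2T\log K}+4\sqrt{\beta\gamma_TT}+2.$$

(b) Let $\beta=81(\gamma_T+1)\log(|\mathcal X|T)$. Against every informed opponent, UCB-Hedge($\beta$) satisfies
$$\mathfrak R_T=O\Big((\gamma_T+1)\sqrt{T\log(|\mathcal X|T)}\Big).$$

### 3.2 A matching lower bound

**Example 3.2 (Sign game).** Let $h_1,\dots,h_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix, and let $\mathcal A=[n]$. Bob has $n$ probe actions and one action for each $b\in\{\pm1\}^n$. For $\theta\sim N(0,I_n)$, the payoffs are
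$$f(a,\mathrm{probe}\ i)=\epsilon\theta_i,\qquad f(a,b)=\frac{\epsilon}{\sqrt n}\sum_{i=1}^nh_a(i)\,b_i\,\theta_i.$$

**Theorem 3.3 (Product lower bound).** Let $\gamma\ge1$, $\kappa\ge1200\log T$ and $8\gamma\kappa\le T$, and put $\tau=\kappa/\gamma$. There are a sign game with $K\le4\gamma\kappa$, $\gamma_T\le\gamma$ and $\kappa_T\le\kappa$, and a $\tau$-opponent, such that every algorithm has
$$\mathfrak R_T\ge\tfrac1{24}\sqrt{\gamma\kappa T}.$$

**Corollary 3.4.** In this parameter range, consider games and opponents with $K\le T$, $\gamma_T\le\gamma$ and $\kappa_T\le\kappa$. The optimal worst-case Bayesian regret is $\Theta(\sqrt{\gamma\kappa T})$.

**Remark 3.5.** For $\tau=1$ the rate is $\gamma\sqrt T$, which is linear at $\gamma=\sqrt{T/8}$. For $N$ pooling opponents we have $\kappa_T\le N\gamma_T$, and the rate is $\Theta(\gamma\sqrt{NT})$. Thus regret can grow polynomially with the number of players while $\gamma_T$ stays fixed.

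### 3.3 Games of polynomial size

Bob has exponentially many actions in the sign game. One might hope to recover the square-root rate by paying for a union bound over $\mathcal B$. The next theorem rules this out.

**Theorem 3.6 (Small games).** There are absolute constants $c,\gamma_0>0$ with the following property. Let $\gamma\ge\gamma_0$, $1\le\tau\le\gamma^2$ and $T\ge\gamma^9$. There are a game with $|\mathcal A|,|\mathcal B|\le\gamma^3$ and $\gamma_T\le\gamma$, and a $\tau$-opponent, such that every algorithm has
$$\mathfrak R_T\ge c\,\frac{\tau^{1/6}\gamma^{2/3}\sqrt T}{\log\gamma}.$$

An informed opponent can simulate $\tau=\gamma^2$. Together with Theorem 3.1(b), this gives the following.

**Corollary 3.7.** Let $\gamma\ge\gamma_0$ and $T\ge\gamma^9$. Over games with $\gamma_T\le\gamma$ and $|\mathcal A|,|\mathcal B|\le\gamma^3$, the optimal worst-case Bayesian regret against informed opponents is $\Omega(\gamma\sqrt T/\log\gamma)$ and $O(\gamma\sqrt{T\log T})$.

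**Remark 3.8.** Li et al. state their bounds for $\mathfrak R^*(\theta)$, the supremum of the expected regret over fixed sequences $B_1,\dots,B_T$, given $\theta$. In both of our constructions, Bob's sequence is determined by $\theta$ and his own noise and seed. Conditioning on these gives $\mathbb E\,\mathfrak R^*(\theta)\ge\mathfrak R_T$. Hence no algorithm achieves $\mathfrak R^*=\tilde O(\sqrt{\gamma_TT})$ in all games, even on average over the prior. Their rate is valid for Bayesian regret against $0$-opponents, and Theorem 3.1(a) recovers it with $\kappa=0$.

## 4 Regret analysis

The upper bounds start from the regret decomposition of Li et al., which reduces regret to the coverage of confidence intervals.

**Lemma 4.1 (Coverage implies low regret).** Let $z\ge0$. Suppose that, with probability at least $1-\delta$,
$$|f(a,B_t)-\mu_t(a,B_t)|\le\sqrt\beta\,\sigma_t(a,B_t)+z\quad\text{for all }a,t.\tag{1}$$
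Then UCB-Hedge($\beta$) has $\mathfrak R_T\le\sqrt{2T\log K}+4\sqrt{\beta\gamma_TT}+2zT+4\delta T$.

We obtain coverage by comparing Bob with an opponent who invents his observations.

**Lemma 4.2 (Removing private information).** Fix Alice's algorithm and a $\tau$-opponent, and let $P$ be the resulting law. There is a $0$-opponent whose law $Q$ satisfies
$$P(E)\le e^{\kappa_T}\sqrt{Q(E)}$$
for every event $E$ determined by $(\theta,H_{T+1})$.

The lower bounds end with the standard averaging argument of Auer et al. (2002). We write $\operatorname{avg}_j$ for the average over a finite set $\mathcal J$.

**Lemma 4.3 (Hidden index).** Suppose $\operatorname{avg}_j\mathrm{KL}(P_0\|P_j)\le k$. If random variables $\psi_j\ge0$ satisfy $\sum_j\psi_j\le1$, then $\operatorname{avg}_j\mathbb E_j\psi_j\le1/|\mathcal J|+\sqrt{k/2}$.

*Proof.* Pinsker's inequality gives $\mathbb E_j\psi_j\le\mathbb E_0\psi_j+\sqrt{\mathrm{KL}(P_0\|P_j)/2}$. Average over $j$ and apply Jensen's inequality. ∎

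We compute divergences by the chain rule. Decision rules shared by the two laws contribute zero. Each unit-variance Gaussian observation contributes half the expected squared difference of its means.

*Proof sketch for Theorem 3.3.* Bob probes every coordinate and obtains a posterior mean of norm about $\sqrt\kappa$. He then chooses signs that align a secret action $j$ with this mean. The signs are uniform whatever $j$ is. Action $j$ gains about $\epsilon\sqrt\kappa=\sqrt{\gamma\kappa/T}$, which is too little to locate among $n\approx\gamma\kappa$ actions.

*Proof sketch for Theorem 3.6.* Payoffs are a $d$-dimensional linear function plus small Gaussian perturbations, and each linear feature has many copies. Bob selects copies whose perturbations cancel the effect of shifting the linear parameter along the feature of a secret action. On the selected copies, the shift is essentially visible only at that action. He then mixes over penalty actions, which equalize the other selected copies and make all unselected copies expensive to explore. The mixture can encode his selection although he has few pure actions.

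## 5 Conclusions

With a correct Gaussian prior, the worst-case regret in an unknown game depends on the product of the two players' information gains. Optimism with a suitable width attains the optimal rate. Our hard games depend on the horizon, so the results do not fix the rate for a particular kernel such as the Matérn kernel. One exponent in Table 1 also remains open: with symmetric feedback and polynomial size, the exponent of $\gamma$ lies between $2/3$ and $1$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- I. Bogunovic, A. Krause. Misspecified Gaussian process bandit optimization. NeurIPS, 2021.
- A. Calderbank, P. Cameron, W. Kantor, J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. Proc. London Math. Soc., 1997.
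- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
- A. Esposito, M. Gastpar, I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. IEEE Trans. Inf. Theory, 2021.
- H. Hu, D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
- S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
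- Y. Li, L. Liu, W. Pu, H. Liang, Z.-Q. Luo. Optimistic Thompson sampling for no-regret learning in unknown games. arXiv:2402.09456, 2024.
- C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. Math. Oper. Res., 2010.
- P. G. Sessa, I. Bogunovic, M. Kamgarpour, A. Krause. No-regret learning in unknown games with correlated payoffs. NeurIPS, 2019.
- Y.-J. Zhang, H. Qiu, J. Scarlett, K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

## Appendix A. Details for the upper bounds

Since $u\le2\log(1+u)$ on $[0,1]$, the matrix determinant lemma gives, for every action sequence,
$$\sum_t\sigma_t^2(X_t)\le2\log\det\Lambda_{T+1}\le4\gamma_T.\tag{2}$$

### A.1 Proof of Lemma 4.1

Write $\bar f(a,B_t)-\bar f(X_t)$ as
$$\big[\tilde R_t(a)-\tilde R_t(A_t)\big]+\big[\bar f(a,B_t)-\tilde R_t(a)\big]+\big[\tilde R_t(A_t)-\bar f(X_t)\big].$$
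For any rewards in $[-1,1]$, Hedge guarantees $\max_a\sum_t[\tilde R_t(a)-\langle p_t,\tilde R_t\rangle]\le\sqrt{2T\log K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Given $(H_t,B_t)$, the vector $\tilde R_t$ is fixed and $A_t\sim p_t$. So the first brackets contribute at most $\sqrt{2T\log K}$ in expectation.

Clipping is monotone and 1-Lipschitz. On the event (1), the second bracket is therefore at most $z$, and the third is at most $2\sqrt\beta\sigma_t(X_t)+z$. Off this event, each is at most 2. Summing with Cauchy–Schwarz and (2) proves the lemma. ∎

### A.2 Proof of Lemma 4.2

Assume $\tau>0$, since otherwise we may take $Q=P$. Let $\tilde P$ be the law under which both players keep their decision rules but $\zeta_t$ has variance $1/(2\tau)$. Let $\mathcal G_t$ be generated by Bob's seed, $(X_s,Y_s,Z_s)_{s<t}$ and $X_t$.

The decision rules do not involve $\theta$. So under $\tilde P$, the law of $\theta$ given $\mathcal G_t$ is Gaussian with covariance $(I+(1+2\tau)V_t)^{-1}$. Write $N(\nu_t,s_t^2)$ for the resulting law of $f(X_t)$. Here $\nu_t$ and $s_t$ are explicit functions of the observed data, and $s_t^2\le\phi_t^\top(I+2\tau V_t)^{-1}\phi_t$. Consequently,
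$$\prod_t\sqrt{1+2\tau s_t^2}\le\det(I+2\tau V_{T+1})^{1/2}\le\det(I+\tau V_{T+1})\le e^{2\kappa_T}.\tag{3}$$

Under $Q$, Bob keeps his decision rule but draws $Z_t$ himself from $N(\nu_t,1/\tau+2s_t^2)$, using the same formulas for $\nu_t$ and $s_t$. This needs only Alice's history and independent randomness, so he is a $0$-opponent.

Let $\varphi_{\nu,v}$ denote the $N(\nu,v)$ density. Evaluate the following four densities at $Z_t$:
$$r_t=\varphi_{f(X_t),\,1/\tau},\quad\tilde r_t=\varphi_{f(X_t),\,1/(2\tau)},\quad q_t=\varphi_{\nu_t,\,1/\tau+2s_t^2},\quad\tilde q_t=\varphi_{\nu_t,\,1/(2\tau)+s_t^2}.$$
The identity $\varphi_{\nu,v}^2=\varphi_{\nu,v/2}/(2\sqrt{\pi v})$ gives $r_t^2/\tilde r_t=\sqrt{1+2\tau s_t^2}\;q_t^2/\tilde q_t$.

The joint laws $P$, $\tilde P$ and $Q$ differ only in the factors $r_t$, $\tilde r_t$ and $q_t$. Therefore
$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2=\mathbb E_{\tilde P}\prod_t\frac{r_t^2}{\tilde r_tq_t}=\mathbb E_{\tilde P}\prod_t\sqrt{1+2\tau s_t^2}\,\frac{q_t}{\tilde q_t}\le e^{2\kappa_T}\,\mathbb E_{\tilde P}\prod_t\frac{q_t}{\tilde q_t},$$
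by (3). Under $\tilde P$, the conditional density of $Z_t$ given $\mathcal G_t$ is $\tilde q_t$. Successive conditioning shows that the last expectation equals one. Cauchy–Schwarz completes the proof. ∎

### A.3 Proof of Theorem 3.1

**Part (a).** Under $Q$, the law of $f(a,B_t)$ given $(H_t,B_t)$ is $N(\mu_t(a,B_t),\sigma_t^2(a,B_t))$. So (1) with $z=0$ fails with $Q$-probability at most $KTe^{-\beta/2}$. By Lemma 4.2, it fails with $P$-probability at most $e^\kappa\sqrt{KT}e^{-\beta/4}=1/(KT)$. Apply Lemma 4.1.

**Part (b).** Choose $T$ points of $\mathcal X$ greedily, each maximizing the current variance $\sigma_t^2$, and let $V^\circ$ be their design matrix. This matrix is deterministic. The maximal variance never increases, so (2) gives $\phi(x)^\top(I+V^\circ)^{-1}\phi(x)\le4\gamma_T/T$ for all $x$.

Let $\Pi$ project onto the eigenspaces of $V^\circ$ with eigenvalue at least one. Then
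$$\operatorname{rank}\Pi\le2\gamma_T/\log2\le3\gamma_T,\qquad\|(I-\Pi)\phi(x)\|^2\le8\gamma_T/T.$$
Put $e(x)=\langle\phi(x),(I-\Pi)\theta\rangle$, $\lambda=\log(|\mathcal X|T)$ and $z=4\sqrt{\gamma_T\lambda/T}$. Each of the following holds with probability at least $1-1/T$:
$$\max_x|e(x)|\le z,\qquad\|\Pi\theta\|\le\sqrt{3\gamma_T}+\sqrt{2\log T},\qquad\max_{t\le T}\Big\|\sum_{s<t}\phi_s\xi_s\Big\|^2_{\Lambda_t^{-1}}\le2\gamma_T+2\log T.$$
The first two are Gaussian tail bounds. The third follows from Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable features and 1-sub-Gaussian noise, that theorem bounds the squared norm by $\log\det\Lambda_t+2\log(1/\delta)$ for all $t$, with probability at least $1-\delta$. We apply it in a filtration containing $\theta$.

Now
$$\mu_t(x)-f(x)=\phi(x)^\top\Lambda_t^{-1}\Big(\sum_{s<t}\phi_s\xi_s+\sum_{s<t}\phi_se(X_s)-\Pi\theta\Big)-e(x),$$
and $\|\sum_{s<t}\phi_se(X_s)\|_{\Lambda_t^{-1}}^2\le\sum_{s<t}e(X_s)^2\le z^2T$. On the three events, the vector in parentheses has $\Lambda_t^{-1}$-norm at most $9\sqrt{(\gamma_T+1)\lambda}=\sqrt\beta$. Thus (1) holds with $\delta=3/T$, and Lemma 4.1 applies. ∎

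## Appendix B. Analysis of the sign game

We prove Theorem 3.3. Let $n$ be the power of two in $[2\gamma\kappa,4\gamma\kappa)$, and let $\epsilon^2=\gamma/T$. Then $4\le n\le T/2$. Every feature has norm $\epsilon$, so $\Gamma_T(s)\le sT\epsilon^2/2$. This gives $\gamma_T\le\gamma$ and $\kappa_T\le\kappa$. We write $\odot$ for the coordinatewise product.

**Step 1 (Bob's strategy).** Bob draws $j$ uniformly from $[n]$. He plays each probe $N=\lfloor T/(2n)\rfloor$ times. Let $W_i$ be his average observation for probe $i$, scaled to unit variance. Then
$$\theta=\sqrt\rho\,W+\sqrt{1-\rho}\,G,\qquad\rho=\frac{\tau N\epsilon^2}{1+\tau N\epsilon^2},$$
where $W$ and $G$ are independent standard Gaussian vectors. Since $\kappa/(4n)\le\tau N\epsilon^2\le\kappa/(2n)\le1/4$, we have
$$\kappa/5\le\rho n\le\kappa/2.$$
He sets $M=h_j\odot W$ and plays $b=\operatorname{sign}(M)$ in the remaining $T'\ge T/2$ rounds. For every $j$, the pair $(M,G)$ is standard Gaussian.

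**Step 2 (Action $j$ is better).** We have
$$f(a,b)=\frac\epsilon{\sqrt n}\sum_ih_a(i)\Big(\sqrt\rho\,h_j(i)|M_i|+\sqrt{1-\rho}\,b_iG_i\Big).$$
By orthogonality of the rows, its mean is $\Delta\mathbf 1\{a=j\}$, where $\Delta=\epsilon\sqrt{2\rho n/\pi}$. Note that $\epsilon\sqrt\kappa/3\le\Delta\le1$.

Also, $f(a,b)$ is an $\epsilon$-Lipschitz function of the standard Gaussian vector $(M,b\odot G)$, so it is $\epsilon$-sub-Gaussian about its mean. Clipping cannot increase its distance from that mean. Hence
$$\mathbb E\max_a\big|\bar f(a,b)-\Delta\mathbf 1\{a=j\}\big|\le\epsilon\sqrt{2\log(2n)}\le\Delta/8,\tag{4}$$
where the last step uses $2n\le T$ and $\kappa\ge1200\log T$.

**Step 3 (Alice cannot find it).** Let $P_j$ be the law of $(M,G,H_{T+1})$ given $j$. Let $P_0$ use the same law of $(M,G)$ and the same actions of Bob, with observations generated from the parameter $\sqrt{1-\rho}\,G$.

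At $x$, the two observation means differ by $\sqrt\rho\langle\phi(x)\odot M,h_j\rangle$. By Parseval's identity, the average of its square over $j$ is $\rho\|\phi(x)\odot M\|^2$. This equals $\rho\epsilon^2M_i^2$ at probe $i$, and $\rho\epsilon^2\|M\|^2/n$ at $b$, whatever Alice plays. Both have expectation $\rho\epsilon^2$. Counting all rounds, including the probes,
$$\operatorname{avg}_j\mathrm{KL}(P_0\|P_j)=\tfrac12T\rho\epsilon^2\le\frac{\gamma\kappa}{4n}\le\frac18.$$
Let $\psi_j$ be the fraction of the last $T'$ rounds in which Alice plays $j$. Lemma 4.3 gives $\operatorname{avg}_j\mathbb E_j\psi_j\le1/n+1/4\le1/2$.

**Step 4 (Regret).** Probe rounds contribute zero regret. Comparing with action $j$ and using (4),
$$\mathfrak R_T\ge T'\Big(\frac\Delta2-\frac\Delta4\Big)\ge\frac{T\Delta}8\ge\frac{\sqrt{\gamma\kappa T}}{24}.\qquad∎$$

## Appendix C. Analysis of the small game

We prove Theorem 3.6. Asymptotic notation refers to $\gamma\to\infty$, uniformly over the allowed $\tau$ and $T$.

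### C.1 The game

Let $d$ be the largest power of 4 not exceeding $\gamma/(4\log\gamma)$. Set $\alpha=1/100$ and
$$q=\Big\lfloor\tfrac12(\tau/\gamma^2)^{1/3}d\Big\rfloor,\quad n=qd,\quad L=\lceil8\log\gamma\rceil,\quad\epsilon^2=\frac\gamma T,\quad\Delta^2=\frac{\alpha n}T,\quad\rho=\frac{\alpha q}\gamma.$$
For large $\gamma$, these satisfy
$$2\le q\le\frac d2,\qquad q\le\frac{(\tau\gamma)^{1/3}}{8\log\gamma},\qquad\epsilon\sqrt\rho=\frac\Delta{\sqrt d},\qquad\frac\epsilon\Delta=O(\gamma^{-1/6}\log\gamma),\qquad\Delta\le\gamma^{-7/2}.\tag{5}$$

When $d$ is a power of 4, $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ (Calderbank et al., 1997). List $q$ of these bases as $v_1,\dots,v_n$, with $v_1,\dots,v_d$ forming the first.

Define signs $S_{ij}=\sqrt d\langle v_i,v_j\rangle$ when $i$ and $j$ belong to different bases, and $S_{ij}=1$ otherwise. For each $i$,
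$$\sum_j\langle v_i,v_j\rangle^2=q,\qquad\sum_j\Big(\langle v_i,v_j\rangle-\frac{S_{ij}}{\sqrt d}\Big)^2\le2.\tag{6}$$
Only the basis containing $v_i$ contributes to the second sum.

Let $\mathcal S$ be the set of integer multiples of $d^{-1/2}$ in $[-1,1]$, and let $\mathcal A=[n]\times[L]\times\mathcal S$. The parameter is $\theta=(u,w)\in\mathbb R^d\times\mathbb R^{n\times L}$. Define
$$g(i,\ell,s)=\Delta\langle v_i,u\rangle+\epsilon s\,w_{i\ell}.$$
Bob has the following actions.

| Bob's action | Payoff to Alice's action $a$ |
|---|---|
| test | $g(a)$ |
| probe$(i,\ell)$ | $\epsilon w_{i\ell}$ |
| copy$(a')$, for $a'\in\mathcal A$ | $g(a')$ |
| toll$(a')$, for $a'\in\mathcal A$ | $-\mathbf 1\{a=a'\}$ |
| pass | $0$ |

Both action sets have size $O(d^{5/2}L)=o(\gamma^{5/2})$. Each feature has $u$-part of norm at most $\Delta$ and $w$-part of norm at most $\epsilon$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence
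$$\gamma_T\le\frac d2\log\Big(1+\frac{T\Delta^2}d\Big)+\frac{T\epsilon^2}2\le\gamma.$$

### C.2 Bob's strategy

Bob draws $j$ uniformly from $\mathcal J=\{d+1,\dots,n\}$. Note that $|\mathcal J|\ge n/2$.

**Phase 1 (Selection).** He plays each probe $N_1=\lceil2\rho/(\tau\epsilon^2)\rceil$ times. Since $T\ge\gamma^9$, we have $N_1\le4\rho/(\tau\epsilon^2)$. By (5), the length $T_1=nLN_1$ of this phase satisfies
$$\frac{T_1}T\le\frac{4\alpha Lq^2d}{\tau\gamma^2}=o(1),\qquad T_1\epsilon^2\rho\le\frac{4\alpha^2Lq^3d}{\tau\gamma^2}=O\big((\log\gamma)^{-2}\big).\tag{7}$$
His signal-to-noise ratio per coordinate is $\tau N_1\epsilon^2\ge2\rho\ge\rho/(1-\rho)$. By adding Gaussian noise to his averages and rescaling, he obtains an array $W$ with
$$w=\sqrt\rho\,W+\sqrt{1-\rho}\,G,$$
where $W$, $G$ and $u$ are independent and standard Gaussian.

Put $M_{i\ell}=-S_{ij}W_{i\ell}$. Then $(M,G,u)$ is standard Gaussian and independent of $j$. Call $M$ *good* if $\max M_{i\ell}^2\le6\log\gamma$ and every $i$ has some $\ell$ with $1\le|M_{i\ell}|\le2$. This fails with probability at most $nL\gamma^{-3}+n(3/4)^L=o(1)$. In that case Bob passes until the end, and the regret is zero.

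From now on, **condition on a good $M$**. All estimates below are uniform over such $M$. Let $\ell_i$ be the first suitable index for $i$. Let $s_i\in\mathcal S$ be nearest to $1/M_{i\ell_i}$, so that
$$|1-s_iM_{i\ell_i}|\le d^{-1/2}.\tag{8}$$
Call the actions $a_i=(i,\ell_i,s_i)$, $i\in[n]$, *selected*.

**Phase 2 (Estimation).** For each $i\le d$, Bob plays copy$(a_i)$ for $N_2=\lfloor T/(4d)\rfloor$ rounds. He adds noise so that his observations have unit noise variance, which is possible because $\tau\ge1$. From their averages $\bar Z_i$ he forms
$$\hat u=\Delta^{-1}\sum_{i\le d}\bar Z_iv_i.$$

**Phase 3 (Tolls).** For $a=(i,\ell,s)$, define
$$\operatorname{fee}(a)=\Delta\Big(\gamma+\operatorname{clip}_{[-\gamma,\gamma]}\langle v_i,\hat u\rangle+\gamma\mathbf 1\{a\text{ unselected}\}\Big)\in[0,3\gamma\Delta].$$
By (5), the fees sum to at most $3\gamma\Delta|\mathcal A|=o(1)$. In each of the remaining $T_3\ge T/2$ rounds, Bob independently plays test with probability $1/2$, plays toll$(a)$ with probability $\operatorname{fee}(a)/2$, and otherwise passes.

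Given $M$, none of these decision rules involves $j$.

### C.3 Proof of the lower bound

Put $u_0=u-v_j$. Using $\epsilon\sqrt\rho=\Delta/\sqrt d$, we can write
$$g(i,\ell,s)=\Delta\langle v_i,u_0\rangle+\epsilon s\sqrt{1-\rho}\,G_{i\ell}+\delta_j(i,\ell,s),\qquad\delta_j(i,\ell,s)=\Delta\Big(\langle v_i,v_j\rangle-\frac{sM_{i\ell}S_{ij}}{\sqrt d}\Big).\tag{9}$$

**Step 1 (Bob's estimate is close to $u_0$).** For $i\le d$ and $j\in\mathcal J$, the vectors $v_i$ and $v_j$ lie in different bases. So (8) gives $|\delta_j(a_i)|\le\Delta/d$.

By (9), $\hat u-u_0$ is thus the sum of a vector of norm at most $d^{-1/2}$ and a centered Gaussian vector. The latter has covariance at most $(\epsilon^2+1/N_2)\Delta^{-2}I\preceq2\epsilon^2\Delta^{-2}I$. By (5),
$$\mathbb E\max_{i\le n}|\langle v_i,\hat u-u_0\rangle|\le d^{-1/2}+\frac{2\epsilon}\Delta\sqrt{\log(2n)}=o(1).\tag{10}$$

**Step 2 (Action $a_j$ is better).** Averaged over Bob's draw in a round of Phase 3, action $a$ earns $F(a)/2$, where $F(a)=\operatorname{clip}_{[-1,1]}g(a)-\operatorname{fee}(a)$. For $a=(i,\ell,s)$, compare this with
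$$F^\circ(a)=\Delta\big(\langle v_i,v_j\rangle-\gamma-\gamma\mathbf 1\{a\text{ unselected}\}\big).$$
Using $u=u_0+v_j$ and $|x-\operatorname{clip}_{[-r,r]}x|\le x^2/r$, we obtain
$$|F(a)-F^\circ(a)|\le g(a)^2+\epsilon|w_{i\ell}|+\Delta|\langle v_i,\hat u-u_0\rangle|+\frac\Delta\gamma\langle v_i,u_0\rangle^2.$$
The expected maxima of $w_{i\ell}^2$, $\langle v_i,u\rangle^2$ and $\langle v_i,u_0\rangle^2$ are all $O(\log\gamma)$. So (5) and (10) give
$$\mathbb E\max_a|F(a)-F^\circ(a)|=o(\Delta).\tag{11}$$

The gap $F^\circ(a_j)-F^\circ(a)$ is at least $\Delta/2$ for selected $a\ne a_j$, and at least $\gamma\Delta$ for unselected $a$.

Let $E_j$ be the event that, in Phase 3, Alice plays unselected actions at most $T/\gamma$ times and plays $a_j$ more than $T_3/2$ times. Off $E_j$, her gaps sum to at least $\min\{\Delta T,\Delta T_3/4\}\ge\Delta T/8$.

Phases 1 and 2 contribute zero regret, since their payoffs do not depend on Alice's action. Given $\theta$ and everything preceding a round of Phase 3, Bob's draw is independent of hers. Comparing with $a_j$ and using (11), the expected regret given $M$ is at least
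$$\frac{\Delta T}{16}\Big(1-\operatorname{avg}_jP_j(E_j)\Big)-o(\Delta T),\tag{12}$$
where $P_j$ denotes the law given $M$ and $j$.

**Step 3 (Alice cannot find it).** To bound $P_j(E_j)$, reveal $M$ to Alice and modify her algorithm. Once she has used $\lfloor T/\gamma\rfloor$ unselected actions in Phase 3, replace any further unselected action by $a_1$. A run in $E_j$ is unchanged, so $P_j(E_j)$ can only increase.

Regard $P_j$ as the law of $(u_0,G)$, Alice's history and Bob's Phase 2 observations. Let $P_0$ use the same decision rules, with $(u_0,G)$ standard Gaussian and with observations generated from the parameter $(u_0,\sqrt{1-\rho}\,G)$.

Under $P_j$ we have $u_0\sim N(-v_j,I)$, which contributes $1/2$ to $\mathrm{KL}(P_0\|P_j)$. We now add up the squared differences of observation means, averaged over $j\in\mathcal J$.

- *Probes.* Each squared difference is $\epsilon^2\rho M_{i\ell}^2\le6\epsilon^2\rho\log\gamma$. By (7), the total is $o(1)$.
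- *Selected actions, under copy or test.* By (6), (8) and (9), $\sum_j\delta_j(a_i)^2\le\Delta^2(4+2n/d^2)\le5\Delta^2$. The average is at most $10\Delta^2/n$. There are at most $2T$ such observations, counting Bob's, so the total is at most $20\alpha$.
- *Unselected actions, under test.* By (6) and (9), $\sum_j\delta_j(a)^2\le\Delta^2q(2+12\log\gamma)$. The average is at most $28\Delta^2(\log\gamma)/d$. There are at most $T/\gamma$ such observations, so the total is at most $28\alpha q(\log\gamma)/\gamma\le4\alpha$.
- *Toll and pass.* The means agree.

It follows that
$$\operatorname{avg}_j\mathrm{KL}(P_0\|P_j)\le\tfrac12+12\alpha+o(1)\le0.72.$$
The events $E_j$ are disjoint, so Lemma 4.3 gives $\operatorname{avg}_jP_j(E_j)\le2/n+0.6\le2/3$.

**Step 4 (Regret).** Substitute this into (12) and average over $M$, which is good with probability $1-o(1)$. We obtain
$$\mathfrak R_T\ge\big(\tfrac1{48}-o(1)\big)\sqrt{\alpha nT}.$$
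Finally, $n\ge\frac14(\tau/\gamma^2)^{1/3}d^2$ and $d\ge\gamma/(16\log\gamma)$. Hence $\sqrt n\ge\tau^{1/6}\gamma^{2/3}/(32\log\gamma)$, which proves Theorem 3.6. ∎
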